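# A Short Proof of the Offer Characterization for Centrally Committed Electricity Markets with Equal Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Sioshansi (2024) give linear inequalities that are necessary and sufficient for a generator's two-part offer to yield a prescribed dispatch in a centrally committed electricity market. Their market has one node, equal capacities, no intertemporal constraints, and fixed non-negative rival offers. Each hourly demand can be served by the rivals and is not a multiple of the capacity, and ties are broken lexicographically. We give a short proof of their characterization in this setting. One substitution argument reduces each hour to a comparison of three numbers, from which all of the inequalities follow, with necessity and sufficiency obtained together.

We then recover the exactness of their approach to offer optimization, with and without make-whole payments. This step assumes marginal pricing, a non-negative fixed cost, and that the operator selects the optimum that the generator prefers. Under the same assumptions, their exponential enumeration can be replaced by a search over quadratically many offers.

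*Keywords:* OR in energy, bi-level optimization, unit commitment, make-whole payment, exchange argument

## 1. Introduction

In a centrally committed electricity market, each firm offers a fixed charge and an energy price, and a market operator (MO) chooses the cheapest commitment and dispatch. O'Neill et al. (2005) study the pricing difficulty that fixed charges create. They create a difficulty for a strategic firm as well. Its offer problem is a bi-level model whose lower level has binary variables, so the usual reformulation by optimality conditions is unavailable.

Several works address strategic offers in this setting. Sioshansi and Nicholson (2011) and Duggan, Jr. and Sioshansi (2019) derive single-period equilibria for symmetric firms. Kozanidis et al. (2013) optimize a single-period offer by following the MO's optimal cost as the offer varies. Kostarelou and Kozanidis (2021) treat multiple periods.

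The closest work is that of Jiang and Sioshansi (2024), hereafter JS, who consider a firm that submits one offer for many hours against rivals of the same capacity. They show that three production levels per hour suffice. Their main result, Proposition 2, describes by thirteen families of inequalities the offers that yield each level. Its proof, which is the only one that we know, follows five lemmata and takes an appendix in which five cases are each argued in both directions.

This paper makes two contributions. The first is a short proof of that result, under the assumptions of Section 2. Instead of checking each inequality against competing schedules, we compute the least cost of each production level once. The second is a single derivation of the exactness of the JS approach with and without make-whole payments, which also yields a polynomial-time algorithm.

The model and inequalities are due to JS, and the ingredients of the proof are classical. Having at most one partially loaded unit is a standard property of concave-cost problems, used for instance by Florian and Klein (1971). It turns each hour into an assignment problem, in which the effect of adding a participant is studied by Shapley (1962) and Leonard (1983). Our substitution is a two-role version of the familiar alternating-path argument for such problems. Comparing optimal costs as functions of the offer is in the spirit of Kozanidis et al. (2013). No result from any of these works is used without proof.

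Section 2 states the model. Section 3 proves the characterization. Section 4 applies it to offer optimization. Section 5 gives an example, and Section 6 closes the paper.

## 2. Model Assumptions and Formulations

### 2.1. Model Notation

Let $\mathcal G$ be the set of firms, $i\in\mathcal G$ the strategic firm, and $\mathcal T$ the set of hours. The other firms are called *rivals*. Every firm has capacity $K$, and hour-$t$ demand is $D_t>0$. Firm $j$ submits an energy offer, $b_j^v$, and a fixed-cost offer, $b_j^f$, which apply to all hours. Firm $i$ has true costs $c_i^v$ and $c_i^f$ and chooses $b_i=(b_i^v,b_i^f)$ from the box $Q=[0,\bar b^v]\times[0,\bar b^f]$.

### 2.2. Model of Centrally Committed Design

The MO chooses outputs, $x_{j,t}$, and commitments, $u_{j,t}$, to solve:

$$\min \sum_{j\in\mathcal G,\,t\in\mathcal T}\left(b_j^v x_{j,t}+b_j^f u_{j,t}\right) \tag{1}$$

$$\text{s.t. }\sum_{j\in\mathcal G}x_{j,t}=D_t;\quad \forall t\in\mathcal T \tag{2}$$

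$$0\le x_{j,t}\le Ku_{j,t},\quad u_{j,t}\in\{0,1\};\quad\forall j\in\mathcal G,\ t\in\mathcal T. \tag{3}$$

This model has one node and no intertemporal constraints, so it separates by hour. We drop the index $t$ when a single hour is under discussion.

### 2.3. Additional Assumptions

**Assumption 1.** *The rivals' offers are fixed, non-negative, and known to firm $i$.*

**Assumption 2.** *In each hour $D=nK+r$, with $n$ an integer and $0<r<K$, and there are at least $n+1$ rivals.*

The last condition says that the rivals can serve the load. JS need it too, because their inequalities refer to the solution of (1)–(3) without firm $i$.

For each firm define:

$$F_j=b_j^vK+b_j^f,\qquad P_j=b_j^vr+b_j^f,\qquad d_j=F_j-P_j=(K-r)b_j^v.$$

Comparing values of $d_j$ is thus the same as comparing energy offers.

A *partition*, $(S,k)$, gives each firm one of three roles. The $n$ firms in $S$ are *inframarginal* and produce $K$. The firm $k\notin S$ is *marginal* and produces $r$. The others are *inactive* and are switched off. Its cost is:

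$$C(S,k)=\sum_{j\in S}F_j+P_k.$$

We abbreviate $(S\setminus\{g\})\cup\{h\}$ as $S-g+h$.

**Assumption 3.** *Partitions that give firm $i$ the same role are totally ranked by cost, with ties broken by a fixed rule. The outcome of a tie depends only on the rivals whose roles differ between the two partitions, and on those roles.*

This is our formal version of Assumption 6 of JS, which orders the firms by fixed-cost offer and then by index. Lexicographic comparison of the rivals' roles in that order, or in any other, satisfies it. The ranking serves only to select two reference partitions below. Remark 1 explains why nothing is lost under other readings of the JS assumption.

## 3. Properties of Centrally Committed Design

Fix an hour. We show first that only partitions need to be compared.

**Lemma 1.** *Every feasible solution costs at least as much as some partition. If $x_i\in\{0,r,K\}$, that partition can be chosen with the same $x_i$.*

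*Proof.* Call a firm *partially loaded* if $0<x_j<K$. While two firms are partially loaded, shift output to the one with the weakly lower energy offer until one of them reaches $0$ or $K$. Then switch off every firm with zero output. Cost does not rise, and at most one firm remains partially loaded. Because $D=nK+r$, the result is a partition.

If $x_i\in\{0,r,K\}$, shift among rivals only. They supply $nK+r$, $nK$, or $(n-1)K+r$, with at most one of them partially loaded, so the result is again a partition. ∎

Suppose that $n\ge1$. Let $(I,m)$ be the first-ranked partition with firm $i$ inactive, and let $V$ be its set of inactive rivals. Let $(I^+,m^+)$ be the first-ranked partition with firm $i$ inframarginal. Neither depends on $b_i$. Choose $\ell\in I$ with the largest $F_\ell$, and define:

$$d^*=\max_{j\in I}d_j,\qquad \alpha=P_m+\max\{F_\ell-F_m,0\},\qquad \beta=\max\{F_\ell,\ P_m+d^*\}.$$

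In the notation of JS, $I$, $V$, $m$, $\ell$, $I^+$, and $m^+$ are $\mathcal G_t^{I,-}$, $\mathcal G_t^{V,-}$, $j_t^{M,-}$, $j_t^{I,-}$, $\mathcal G_t^{I,+}$, and $j_t^{M,+}$.

**Lemma 2.** *Let $n\ge1$.*

*(a) The least cost of a partition with firm $i$ marginal is $C(I,m)+P_i-\alpha$.*

*(b) There is a $p\in I$ with $I^+=I-p+i$ and $m^+\in\{m,p\}$. Moreover, $C(I^+,m^+)=C(I,m)+F_i-\beta$, where $\beta=F_p$ if $m^+=m$ and $\beta=P_m+d_p$ if $m^+=p$.*

*Proof.* (a) Each $h\in V$ has $F_h\ge F_\ell$, since otherwise $(I-\ell+h,m)$ would be cheaper than $(I,m)$. So $n$ rivals of least total $F$ are obtained by deleting a member with the largest $F$ from $I\cup\{m\}$. Their total is $\sum_{j\in I}F_j-\max\{F_\ell-F_m,0\}$. Adding $P_i$ gives the claim.

(b) The set $I^+$ has only $n-1$ rivals, so $I\setminus I^+$ is non-empty. If it equals $\{m^+\}$, the first claim holds with $p=m^+$.

Otherwise, some $p\in I$ is inactive in $(I^+,m^+)$. Substituting $i$ for $p$ is a bijection from the partitions with $p$ inframarginal and $i$ inactive to those with $i$ inframarginal and $p$ inactive. It adds $F_i-F_p$ to every cost and changes no other firm's role, so by Assumption 3 it preserves the ranking. The first-ranked members of the two classes are $(I,m)$ and $(I^+,m^+)$. Hence $(I^+,m^+)=(I-p+i,m)$, which proves the first claim.

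Thus $(I^+,m^+)$ is a cheapest one among the partitions $(I-j+i,m)$ and $(I-j+i,j)$, $j\in I$. These cost $C(I,m)+F_i$ minus $F_j$ and minus $P_m+d_j$, respectively. The largest amount subtracted is $\beta$, which proves the rest. ∎

We now state the inequalities of JS. Let $\Xi=\prod_{t\in\mathcal T}\{0,r_t,K\}$. For $\hat x_i\in\Xi$, the set $\mathcal B_{\hat x_i}$ consists of the offers that satisfy the applicable row of Table 1 in every hour. In the table, $p$ is the member of $I\setminus I^+$ and:

$$M=\max_{j\in I-\ell+m}F_j,\qquad N=\min_{j\in V\cup\{\ell\}}P_j.$$

**Table 1:** Inequalities Defining $\mathcal B_{\hat x_i}$ (Label J$k$ Denotes Inequality $(k)$ of JS)

| Row | Level | Case | Inequalities |
|---|---|---|---|
| 1 | $0$ | all | (J27) $P_i\ge P_m+\max\{F_\ell-F_m,0\}$; (J28) $F_i\ge F_j+\max\{P_m-P_j,0\}$, $\forall j\in I$ |
| 2 | $r$ | $F_m\ge F_\ell$ | (J29) $P_i\le P_m$; (J30) $b_i^v\ge b_j^v$, $\forall j\in I$; (J31) $F_i+P_m\ge F_\ell+P_i$ |
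| 3 | $r$ | $F_m<F_\ell$ | (J32) $P_i\le P_m+F_\ell-F_m$; (J33) $b_i^v\ge b_m^v$; (J34) $F_i+N\ge M+P_i$ |
| 4 | $K$ | $m^+\ne m$ | (J35) $F_i+P_{m^+}\le F_{m^+}+P_m$; (J36) $b_i^v\le b_{m^+}^v$ |
| 5 | $K$ | $m^+=m$ | (J37) $F_i\le F_p$; (J38) $b_i^v\le b_m^v$; (J39) $F_p+P_i\ge F_i+P_m$ |

If $n=0$, then $\ell$ is undefined and $m$ is a rival with the least $P_m$. In that case we require $P_i\ge P_m$ for level $0$ and $P_i\le P_m$ for level $r$, and level $K$ is infeasible.

**Proposition 1** (Proposition 2 of JS). *Under Assumptions 1–3, for every $\hat x_i\in\Xi$ and $b_i\in Q$, problem (1)–(3) has an optimum in which firm $i$ produces $\hat x_i$ if and only if $b_i\in\mathcal B_{\hat x_i}$.*

*Proof.* It suffices to treat one hour. The case $n=0$ is immediate from Lemma 1, so let $n\ge1$. By Lemmata 1 and 2, the least costs of the levels $0$, $r$, and $K$, measured relative to $C(I,m)$, are:

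$$0,\qquad P_i-\alpha,\qquad F_i-\beta.$$

By Lemma 1, a level is optimal exactly when its number is the smallest of the three. With $\gamma=\beta-\alpha$, this reads:

$$\begin{aligned}
0\text{ is optimal}&\iff P_i\ge\alpha\ \text{ and }\ F_i\ge\beta,\\
r\text{ is optimal}&\iff P_i\le\alpha\ \text{ and }\ d_i\ge\gamma,\\
K\text{ is optimal}&\iff F_i\le\beta\ \text{ and }\ d_i\le\gamma.
\end{aligned}\tag{4}$$

It remains to recognize Table 1 as (4) written out. Swapping the roles of $m$ and $j\in I$ changes $C(I,m)$ by $d_m-d_j$, so $d^*\le d_m$. Put $\delta=F_\ell-P_m$. Then:

$$\alpha=P_m+\max\{\delta-d_m,0\},\qquad \beta=P_m+\max\{\delta,d^*\},$$

so **$\gamma$ is $\delta$ clipped to the interval $[d^*,d_m]$**.

*Row 1.* The right-hand side of (J27) is $\alpha$, and the largest right-hand side of (J28) is $\beta$.

*Row 2.* Here $\delta\le d_m$, so $\alpha=P_m$ and $\gamma=\max\{d^*,\delta\}$. The inequalities say $P_i\le\alpha$, $d_i\ge d^*$, and $d_i\ge\delta$.

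*Row 3.* Here $\delta>d_m$, so $\gamma=d_m$, and (J32) and (J33) say $P_i\le\alpha$ and $d_i\ge\gamma$. These two imply (J34). Indeed, they make $(S,i)$ optimal, where $S=I-\ell+m$. If $g$ attains $M$ and $h$ attains $N$, then (J34) is just $C(S-g+i,h)\ge C(S,i)$.

*Row 4.* Lemma 2 gives $m^+\in I$ and $\beta=P_m+d_{m^+}$. Hence $d_{m^+}=d^*\ge\delta$ and $\gamma=d_{m^+}$. The inequalities say $F_i\le\beta$ and $d_i\le\gamma$.

*Row 5.* Lemma 2 gives $\beta=F_p$. Hence $F_p=F_\ell$, $\delta\ge d^*$, and $\gamma=\min\{d_m,\delta\}$. The inequalities say $F_i\le\beta$, $d_i\le d_m$, and $d_i\le\delta$. ∎

**Remark 1.** Tie-breaking is used only for the first claim of Lemma 2(b), which is what Lemmata 4 and 5 of JS assert. The proof therefore covers any reading of their Assumption 6 under which those lemmata hold. Condition (4) needs no tie-breaking at all, because the substitution carries a cheapest partition to a cheapest partition in any case.

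Table 1 itself does need some rule. Take $K=2$, $D=3$, and rival offers $(b_j^v,b_j^f)=(0,3),(2,0),(2,0)$. Inconsistent choices allow $(I,m)=(\{1\},2)$ and $m^+=3$. The offer $b_i=(2,0)$ then satisfies Row 4, although level $K$ costs $6$ and level $0$ costs $5$.

## 4. Solution Algorithm With and Without Make-Whole Payments

In an optimum of (1)–(3), all of the partially loaded firms in an hour have the same energy offer, since otherwise a small shift of output would lower cost. At least one such firm exists by Assumption 2.

**Assumption 4.** *The price, $\eta_t$, is the energy offer of the firms that are partially loaded in hour $t$. Among optima of (1)–(3), the MO selects one that firm $i$ prefers. Also, $c_i^f\ge0$.*

The first two conditions are Assumptions 5 and 3 of JS. Define:

$$\Pi^E=\sum_{t\in\mathcal T}\left[(\eta_t-c_i^v)x_{i,t}-c_i^fu_{i,t}\right],\qquad \Pi^O=\sum_{t\in\mathcal T}\left[(b_i^v-c_i^v)x_{i,t}+(b_i^f-c_i^f)u_{i,t}\right].$$

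Without make-whole payments, firm $i$ earns $\Pi^E$. The make-whole payment is $\max\{0,\Pi^O-\Pi^E\}$, so with it the firm earns $\max\{\Pi^E,\Pi^O\}$. The *offer problem* is to maximize this profit over $b_i\in Q$ and the optima of (1)–(3).

The next lemma contains Propositions 1 and 3 of JS.

**Lemma 3.** *Under either payment rule and for any offer, each optimum of (1)–(3) can be replaced by an optimum that is a partition in every hour and gives firm $i$ at least as much profit.*

*Proof.* Take the hours one at a time. Redistribute the total output of the partially loaded firms among them, within the bounds $[0,K]$. This preserves feasibility and cost. It preserves the price too, because the total is not a multiple of $K$.

Profit is convex on this polytope of redistributions, so it is maximized at a vertex. At a vertex at most one firm is partially loaded, so $n$ firms produce $K$ and one produces $r$.

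Finally, switch off any committed firm with zero output. Such a firm has $b_j^f=0$ by optimality. Cost is therefore unchanged, and neither $\Pi^E$ nor $\Pi^O$ falls, because $c_i^f\ge0$. ∎

For each hour with $D_t>K$, consider the cheapest partitions in which firm $i$ is inframarginal. Let $\bar\eta_t$ be the highest energy offer of a marginal firm among them. It does not depend on $b_i$. Set $e_t(0)=o_t(0)=0$ and:

$$e_t(r_t)=(b_i^v-c_i^v)r_t-c_i^f,\qquad e_t(K)=(\bar\eta_t-c_i^v)K-c_i^f,$$

$$o_t(q)=(b_i^v-c_i^v)q+b_i^f-c_i^f;\quad q\in\{r_t,K\}.$$

For $\hat x_i\in\Xi$, let $Z_{\hat x_i}(b_i)$ be $\sum_t e_t(\hat x_{i,t})$ without make-whole payments. With them, let it be the larger of that sum and $\sum_t o_t(\hat x_{i,t})$.

Let $\mathcal L$ consist of the four lines that bound $Q$ and, for each hour, the three lines $P_i=\alpha$, $F_i=\beta$, and $d_i=\gamma$ in the offer plane. An hour with $n=0$ contributes only the line $P_i=P_m$.

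**Proposition 2.** *Under Assumptions 1–4 and either payment rule, the offer problem has an optimum, with value:*

$$\max_{\hat x_i\in\Xi}\ \max_{b_i\in\mathcal B_{\hat x_i}\cap Q}Z_{\hat x_i}(b_i), \tag{5}$$

*where empty sets are skipped. Without make-whole payments, the inner maximum is attained by maximizing $b_i^v$. Under either rule, some optimal offer is the intersection of two non-parallel lines of $\mathcal L$.*

*Proof.* By Lemma 3 we may restrict attention to optimal partitions. By Lemma 1 and Proposition 1, these realize $\hat x_i$ exactly when $b_i\in\mathcal B_{\hat x_i}$.

In an hour with level $r_t$, the price is $b_i^v$. In an hour with level $K$, the optimal partitions that realize this level are the cheapest ones with firm $i$ inframarginal, so the highest available price is $\bar\eta_t$. Since $\Pi^E$ increases with that price and $\Pi^O$ does not depend on it, the best profit from $\hat x_i$ is $Z_{\hat x_i}(b_i)$.

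By (4), each non-empty $\mathcal B_{\hat x_i}\cap Q$ is a compact, possibly degenerate, polygon cut out by lines of $\mathcal L$. The function $Z_{\hat x_i}$ is convex, so it attains its maximum at a vertex. This proves (5) and the last claim. Finally, $\sum_t e_t(\hat x_{i,t})$ is non-decreasing in $b_i^v$ and independent of $b_i^f$. ∎

Formula (5) is the exactness of the enumeration that underlies Algorithms 1 and 2 of JS (their Lemmata 7 and 10), with the MO's ties resolved as in Assumption 4. With make-whole payments, JS compute the inner maximum by a mixed-integer reformulation. We neither need nor re-derive it, since the inner maximum is the larger value of two linear programs in two variables.

The last claim of Proposition 2 removes the need to enumerate the $3^{|\mathcal T|}$ members of $\Xi$.

**Algorithm 1** Solution of the Offer Problem

1. Compute $\alpha$, $\beta$, $\gamma$, and $\bar\eta_t$ for each hour (only $P_m$ if $n=0$).
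2. For each $b_i\in Q$ at which two non-parallel lines of $\mathcal L$ meet:
   - Find the set, $L_t$, of optimal levels in each hour from (4), or from the rule for $n=0$.
   - Set $z(b_i)\leftarrow\sum_t\max_{q\in L_t}e_t(q)$.
   - With make-whole payments, set $z(b_i)\leftarrow\max\{z(b_i),\ \sum_t\max_{q\in L_t}o_t(q)\}$.
3. Return an offer with the largest $z(b_i)$.

**Lemma 4.** *Under Assumptions 1–4, Algorithm 1 returns an optimal offer using $O(|\mathcal G|\log|\mathcal G|+|\mathcal G||\mathcal T|+|\mathcal T|^3)$ arithmetic operations and comparisons.*

*Proof.* At a given offer the available production vectors form the product $\prod_tL_t$. So $z(b_i)$ is the maximum of $Z_{\hat x_i}(b_i)$ over them, and Proposition 2 gives optimality.

For Step 1, sort the rivals once by $F_j$, which does not depend on the hour. Given the marginal firm and firm $i$'s role, the cheapest inframarginal rivals are the first available ones in this order, and their total is read from prefix sums. Trying each marginal firm gives the three least costs and $\bar\eta_t$ in $O(|\mathcal G|)$ operations per hour. Step 2 examines $O(|\mathcal T|^2)$ offers, each in $O(|\mathcal T|)$ operations. ∎

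## 5. Numerical Example

We use the first example of JS, in which $K=20$ and rivals 1 and 2 offer $(4,10)$ and $(5,10)$. In every hour $I=\{1\}$ and $m=2$. Table 2 lists the thresholds.

**Table 2:** Thresholds in the Example

| $t$ | $D_t$ | $r_t$ | $\alpha$ | $\beta$ | $\gamma/(K-r_t)$ |
|---|---|---|---|---|---|
| 1 | 25 | 5 | 35 | 95 | 4 |
| 2 | 34 | 14 | 80 | 104 | 4 |
| 3 | 38 | 18 | 100 | 108 | 4 |

By (4), firm $i$ can be inframarginal exactly when $b_i^v\le4$ and $20b_i^v+b_i^f\le\beta$. At $b_i^v=4$ the largest such fixed-cost offers are $15$, $24$, and $28$, which are the hourly offers that JS report.

The firm can be marginal exactly when $b_i^v\ge4$ and $r_tb_i^v+b_i^f\le\alpha$. The three lines $P_i=\alpha$ meet at $(5,10)$. Thus $(4,15)$ and $(5,10)$, the two optimal three-hour offers in the base case of JS, are both among the candidates of Algorithm 1.

## 6. Concluding Remarks

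In each hour the rivals' offers determine two thresholds, $\alpha$ for partial output and $\beta$ for full output. The MO gives firm $i$ the role in which it undercuts the threshold by the most, and leaves it off if it exceeds both. The five cases of JS arise from writing out these thresholds and their difference, and one of their inequalities, (J34), is redundant.

The argument relies on equal capacities, which reduce the possible roles to three, and on the absence of constraints that link hours or nodes. We make no claim about markets without these features.
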